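# Stable Periodic Complete Representation of Crystals in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Property prediction and structure generation both begin by turning a crystal into a list of numbers. This list should determine the crystal, vary continuously with it, and be about as cheap as a neighbor list. Dihedral-angle representations are cheap but discontinuous. Distance distributions are complete only for generic crystals, and cluster invariants can have quadratic size.

We construct a deterministic representation that meets all three requirements and can also be inverted quickly. It does not depend on the unit cell, and it is complete for all crystals with a given minimum interatomic distance. It is Lipschitz under atomic displacement and lattice strain, with a constant independent of the cell size. For cells of $N$ atoms with bounded volume per atom, its inverse is Lipschitz with constant $N^{O(1)}$. It is computed to accuracy $\varepsilon$ in $N\,\mathrm{polylog}(N/\varepsilon)$ operations, and the crystal is recovered from a noisy copy within the same bound. The size of the representation is optimal up to logarithmic factors, and polynomial distortion is unavoidable.

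## 1 Introduction

A crystal representation limits every model built on it. A predictor cannot separate two crystals with the same representation, and a generator is useful only if its imperfect output can be turned back into a crystal.

Huang, Xing, Ji and Yang [1] asked for a representation that corresponds one-to-one with crystals and costs no more than computing bond lengths. Their PerCNet describes each bond by a length, an angle and two dihedral angles, measured against nearest-neighbor reference atoms. This takes linear time, but the result depends on a labeled unit cell and jumps when a reference atom changes.

For example, take one atom per cell, lattice vectors $l_1=(4,0,0)$, $l_2=(0,4+\delta,0)$, $l_3=(1,0,5)$, and cutoff $5.5$. The angle recorded for the bond $l_3$ is $90^\circ$ for small $\delta<0$, and about $79^\circ$ or $101^\circ$ for small $\delta>0$. Choosing a standard cell introduces further jumps, because an arbitrarily small displacement of the atoms can multiply the primitive cell by any integer. One can avoid such choices by describing the whole cell from every atom, but the cost is then quadratic.

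We show that completeness and continuity can be had together at near-linear cost. We keep the idea of describing each object relative to a few references, and apply it to the phases of diffraction peaks. The references are chosen among the peaks above a threshold, and we integrate over the threshold to remove the jumps. A tree ensures that few references change as the threshold moves, so the integral stays sparse.

There are three contributions.

- We give a cell-independent representation that is complete, Lipschitz, and computable in near-linear time. No genericity is assumed. To our knowledge, no earlier invariant has these properties together.
- We give a near-linear-time decoder that tolerates noise in every coordinate. It also tests whether a proposed vector is close to the representation of a crystal.
- We prove that the size is nearly optimal and that the distortion must be polynomial.

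## 2 Related work

Crystal graph networks began with distances [2] and later added angles and reference frames [1, 3]. Networks using only distances are incomplete [4]. A separate line of work studies invariants of the infinite point set. The density fingerprint [5] and the pointwise distance distribution [6] are continuous and generically complete. The latter takes near-linear time for a fixed number of neighbors. The isoset [7] is complete for all periodic sets and has a continuous metric that can be approximated in polynomial time. It stores a cluster around each atom, and these clusters may be as large as the cell. For lattices, continuous embeddings with computable inverses are known [8]. Garber, Virk and Zava [9] prove non-embeddability results for spaces of periodic sets under bottleneck distances.

Several of our tools come from other areas. Origin-independent combinations of phases are the structure invariants of Hauptman and Karle [10]. Cahill, Contreras and Contreras-Hip [11] weight such combinations by amplitudes to obtain Lipschitz invariants. Max filtering [12] gives bi-Lipschitz invariants for finite groups, at cost $O(n^2\log n)$ for cyclic shifts of length $n$. Recovery of separated points from low frequencies is known as super-resolution [13], and Fourier coefficients in a chosen cell have been used for crystal generation [14]. We also use weighted frames [15], the Lovász extension [16], a merge-and-reduce tree in the spirit of [17], and Whitney-type gluing as in [18]. The statements we need about these constructions are proved below.

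## 3 Notations and Definitions

### 3.1 Crystal Notations

Fix the dimension $d$ (for materials, $d=3$) and the number $s$ of chemical elements. The letters $C,c$ denote positive constants that depend only on $d$ and $s$ and may change from line to line. Logarithms are binary, and $e(x)=\exp(2\pi\sqrt{-1}\,x)$.

A *crystal* $M$ is a nonempty set $X\subset\mathbb R^d$ with atom types $Z:X\to\{1,\dots,s\}$, both invariant under a full-rank lattice $L$. Distinct atoms are at distance at least $1$, which fixes the unit of length.

For $V\ge4$, let $\mathcal M_V$ be the set of crystals having a cell of volume at most $V$. Such a cell contains $N\le CV$ atoms. We state bounds in terms of $V$. When the volume per atom is bounded, we may take $V=O(N)$.

A crystal is input as a reduced basis of $L$ and the atoms of one cell, which need not be primitive. We count arithmetic operations, comparisons and evaluations of elementary functions. For accuracy $\varepsilon\in(0,1/4)$, we write $\tilde O(n)$ for $O(n\log^C(V/\varepsilon))$.

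We use lattice reduction and Hermite normal forms in fixed dimension, which take time polynomial in the input length. We also use the nonuniform FFT [19]. For $n$ points $x$ and a box of $n'$ integer frequencies $h$, it evaluates all sums $\sum_x u_xe(-h\cdot x)$, or all sums $\sum_hu_he(h\cdot x)$, to accuracy $\varepsilon\|u\|_1$ in $(n+n')\,\mathrm{polylog}(n'/\varepsilon)$ operations.

Representations are finitely supported vectors in $\ell^1$ over a fixed countable index set, stored as lists of nonzero entries. A complex entry counts as two real entries.

An *$\varepsilon$-copy* of a vector $u$ is a vector within $\varepsilon$ of $u$ in every entry whose support lies in that of $u$. Any vector within $\varepsilon$ of $u$ becomes a $3\varepsilon$-copy when its entries of size at most $2\varepsilon$ are deleted. We do this whenever needed.

### 3.2 Definition of Stable Periodic Completeness

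As in [20], we compare crystals by lattice strain and atomic displacement.

**Definition 3.1 (Distance).** Let $D(M,M')$ be the minimum of $1$ and
$$\inf_{F,t,\sigma}\Big(\ln\max(\|F\|,\|F^{-1}\|)+\sup_{x\in X}|Fx+t-\sigma(x)|\Big).$$
Here $F$ is a matrix with $\det F>0$, $t\in\mathbb R^d$, and $\sigma:X\to X'$ is a type-preserving bijection.

No cell appears in this definition. Inverting and composing maps shows that $D$ is symmetric and satisfies the triangle inequality, each up to a factor $3$.

Moreover, $D(M,M')=0$ exactly when the crystals differ by a rigid motion. Indeed, along a minimizing sequence we may reduce $t$ modulo the lattice of $M'$. A subsequence of the affine maps then converges to a rigid motion carrying $M$ onto $M'$. To identify mirror images as well, drop the determinant sign conditions throughout the paper.

**Definition 3.2 (Stable periodic completeness).** A representation $\Phi$ is *stably periodic complete* if
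$$D(M,M')\le V^C\,\|\Phi(M)-\Phi(M')\|_\infty\qquad\text{for all }V\text{ and }M,M'\in\mathcal M_V,\tag{1}$$
$$\|\Phi(M)-\Phi(M')\|_1\le C\,D(M,M')\qquad\text{for all }M,M'.\tag{2}$$

Inequality (1) rules out the many-to-one problem of [1], and (2) rules out the one-to-many problem. Both then hold in every $\ell^p$ norm, including the Euclidean norm.

### 3.3 Stable Periodic Complete Representation

The representation is assembled from five blocks. We state their properties here and prove them in Section 4.

**Density.** Let $\kappa$ be the radial Schwartz function with $\kappa(0)=1$ whose Fourier transform is a multiple of $\exp(-1/(1-|k|^2))$ on the unit ball and zero outside. For a large constant $\Omega$, fixed in Section 4.1, put
$$f(y)=\sum_{x\in X}Z(x)\,\kappa(\Omega(y-x))=\sum_k z(k)\,e(k\cdot y).$$
The coefficients vanish off the dual lattice $L^*$. On $L^*$ they are
$$z(k)=\frac{\hat\kappa(k/\Omega)}{\Omega^d\operatorname{covol}L}\sum_{x\in X/L}Z(x)\,e(-k\cdot x).$$

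The function $z:\mathbb R^d\to\mathbb C$ depends only on $f$, so it does not depend on the cell. For $M\in\mathcal M_V$, its support lies in a box of $O(V)$ points of $L^*$. This is because a reduced basis has $|l_j|\ge1$ and $\prod|l_j|\le CV$, while $|k\cdot l_j|\le\Omega|l_j|$ on the support.

More generally, a *spectrum* is a function $z$ with $\|z\|_\infty\le C$, supported on the points of some lattice in the ball $|k|\le\Omega$.

**Lemma 1 (Density block).**

(a) Let $\varepsilon\le1$ and $\|F^{\pm1}-I\|\le2\varepsilon$. Suppose a crystal $X$ is matched to a periodic set $X'$ by a type-preserving bijection with $|\sigma(x)-Fx|\le\varepsilon$. Then $|z'(F^{-T}k)-z(k)|\le C\varepsilon$ for all $k$.

(b) For $M\in\mathcal M_V$, the set $\{k:|z(k)|>c/V\}$ spans $\mathbb R^d$.

(c) Let $f$ be the density of a periodic typed set $X$ with minimum distance at least $1/2$. Let $g$ be a real trigonometric polynomial with frequencies of length at most $3\Omega$ in $\hat B\mathbb Z^d$, where $\|\hat B\|\le C$ and $\det\hat B\ge c/V$. Suppose $\|g-f\|_{C^1}\le\eta\le c$. From $g,\hat B,\eta$ one can compute a periodic typed set matched to $X$ with displacements at most $C\eta$, in $O(V\log^C(V/\eta))$ operations.

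**Bases.** Let $B=(b_1,\dots,b_d)$ be a basis with $\det B>0$, with Gram–Schmidt vectors $b_i^*$ and coefficients $\mu_{ij}$. Give it the rotation-invariant weight
$$\omega(B)=\Big(\min\Big\{1,\ \min_{j<i}\,(2-2|\mu_{ij}|),\ \min_{i<d}\Big(4\tfrac{|b_{i+1}^*|}{|b_i^*|}-2\Big)\Big\}\Big)_+ .$$
For a full-rank lattice $\Lambda$, write $v(\Lambda)=\Omega^d/\operatorname{covol}\Lambda$.

**Lemma 2 (Basis block).** Every full-rank lattice $\Lambda$ has a basis of weight $1$, and at most $m_0=m_0(d)$ bases of positive weight. They can be listed using $O(1)$ lattice reductions. If $\Lambda$ is generated by vectors of length at most $3\Omega$ and $B$ is such a basis, then
$$\|B\|\le C,\qquad\|B^{-1}\|\le Cv(\Lambda),\qquad|\omega(GB)-\omega(B)|\le(2+v(\Lambda))^C\|G-I\|$$
for every $G$ with $\det G>0$.

**Origin.** For an integer $H\ge4$, let $Q_H=[-H,H]^d\cap\mathbb Z^d$. Translations act on $\mathbb C^{Q_H}$ by $(t\cdot z)(h)=e(h\cdot t)z(h)$.

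**Lemma 3 (Origin block).** There is a translation-invariant map $\Theta_H:\mathbb C^{Q_H}\to\ell^1$ with $\Theta_H(0)=0$ and
$$\|\Theta_H(z)-\Theta_H(z')\|_1\le H^C\|z-z'\|_\infty .$$
Suppose $z$ has at most $n$ nonzero entries and $\|z\|_\infty\le C$. Then the size and cost of $\Theta_H(z)$ are $O(n\log^CH)$. From an $\varepsilon$-copy, $O(n\log^C(H/\varepsilon))$ operations give $\hat z$, supported within the support of $z$, such that $\|\hat z-t\cdot z\|_\infty\le H^C\varepsilon$ for some $t$.

**Pooling and gating.** Put $m=2m_0$. The next block forgets the order of the bases. The last block lets a lattice fade out without losing precision.

**Lemma 4 (Pooling block).** There is a map $\operatorname{Sym}$ on real matrices with $m$ rows and finitely many nonzero columns that is invariant under row permutations and $C$-Lipschitz from $\ell^1$ to $\ell^1$. If $W$ has at most $n\ge2$ nonzero columns, then $\operatorname{Sym}W$ has $O(n)$ nonzero entries. An $\varepsilon$-copy determines $W$ to within $Cn\varepsilon$ in every entry, up to one permutation of the rows. Encoding and decoding take $O(n\log n)$ operations on entries and column names.

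**Lemma 5 (Gate block).** There is a $C$-Lipschitz map $\psi:\mathbb R\times[0,\infty)\to\ell^1$ whose values have $O(1)$ nonzero entries, with $\psi(x,\rho)=0$ if $x=0$ or $\rho=0$. If $\rho>60\varepsilon$, an $\varepsilon$-copy of $\psi(x,\rho)$ gives $x$ to within $C\varepsilon$ by an explicit formula.

**The chain of cells.** For a spectrum $z$ and a full-rank lattice $\Lambda$, define
$$\tau^-(\Lambda)=\max_{k\notin\Lambda}|z(k)|,\qquad\tau^+(\Lambda)=\max_K\min_{k\in K}|z(k)|,\qquad\lambda(\Lambda)=(\tau^+-\tau^-)_+,$$
where $K$ ranges over the finite generating sets of $\Lambda$. The set $\{|z|>\tau\}$ generates $\Lambda$ exactly when $\tau^-\le\tau<\tau^+$. We call $\lambda(\Lambda)$ the *lifetime* of $\Lambda$. It is $2$-Lipschitz in $z$ for the supremum norm.

The lattices of positive lifetime form a chain under inclusion. Each is generated by vectors of length at most $\Omega$, so it has $v\ge1$, and $v$ at least doubles at each step. If $z$ is supported in $L^*$ and $\operatorname{covol}L\le V$, then $v\le\Omega^dV$. The chain then has $O(\log V)$ members.

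For $i=0,1,2,\dots$ put
$$\rho_i(\Lambda)=\lambda(\Lambda)\,\big(1-|2\log v(\Lambda)-i|\big)_+ .$$
For each $i$, at most one lattice has $\rho_i>0$. Let $H_i=2^iH_0$. By Lemma 2, we can fix the constant $H_0$ so that $Q_{H_i}$ contains every $h\in\mathbb Z^d$ with $|Bh|\le\Omega$, for every positive-weight basis $B$ of that lattice.

**Definition 3.3 (The representation).** Let $W_i(z,\Lambda)$ be the matrix with one row
$$\omega(B)\,\big(1,\ B^TB,\ \Theta_{H_i}(z\circ B)\big)$$
for each positive-weight basis $B$ of $\Lambda$, padded with zero rows to $m$ rows. Here $z\circ B$ is restricted to $Q_{H_i}$. Put $Y_i(z,\Lambda)=\operatorname{Sym}W_i(z,\Lambda)$ and
$$\Phi_i(z)=\sum_\Lambda\Big(\rho_i(\Lambda),\ \big(\psi(Y_i(z,\Lambda)_j,\rho_i(\Lambda))\big)_j\Big),\qquad\Phi(z)=\big(H_i^{-C_*}\Phi_i(z)\big)_{i\ge0}.$$
The sum has at most one nonzero term, and the constant $C_*$ is fixed in the proof of (2). For a crystal $M$ with spectrum $z$, set $\Phi(M)=\Phi(z)$.

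**Algorithm 1 (Computing $\Phi$).**

1. Compute $z$ by a nonuniform FFT.
2. Insert the frequencies in order of decreasing $|z(k)|$, maintaining the Hermite normal form of the subgroup of $L^*$ they generate. This gives the chain and its lifetimes.
3. For each pair $(i,\Lambda)$ with $\rho_i(\Lambda)>0$, list the positive-weight bases. Apply $\Theta_{H_i}$, $\operatorname{Sym}$ and $\psi$.

### 3.4 Proof of Stable Periodic Completeness

**Theorem 1.** The representation $\Phi$ is stably periodic complete. In particular, $\Phi(M)=\Phi(M')$ if and only if $M$ and $M'$ differ by a rigid motion. It also has the following deterministic algorithms.

- **Encoding.** For $M\in\mathcal M_V$, the vector $\Phi(M)$ has $O(V\log^CV)$ nonzero entries. From any cell of volume at most $V$, it can be computed to $\ell^1$ error $\varepsilon$ in $\tilde O(V)$ operations.
- **Decoding.** Suppose we are given $V$, $\varepsilon$ and a vector $y$ with $\|y-\Phi(M)\|_\infty\le\varepsilon$ for an unknown $M\in\mathcal M_V$. One pass over $y$ and $\tilde O(V)$ further operations give a crystal $\hat M$ with $D(M,\hat M)\le V^C\varepsilon$.

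We first note that $\Phi$ is invariant. A rotation $R$ replaces $\Lambda$ and $B$ by $R\Lambda$ and $RB$, which changes no row. A translation acts on each $z\circ B$ by a translation, which $\Theta_{H_i}$ ignores. We now prove the two directions separately, and then bound the cost.

**Proof of decoding and of (1).** We may assume $\varepsilon\le V^{-C}$ for any fixed large $C$, since $D\le1$. Make $y$ a $3\varepsilon$-copy. Only blocks with $H_i\le V^C$ are nonzero. Undoing their scale factors gives an $\varepsilon_1$-copy of each $\Phi_i$, where $\varepsilon_1=V^C\varepsilon$.

*Step 1: choose a cell.* By Lemma 1(b), the lifetimes sum to at least $c/V$. Every member of the chain has $\rho_i\ge\lambda/2$ for the integer $i$ nearest to $2\log v$. Hence some observed $\rho_i$ exceeds $100\varepsilon_1$. Take the largest such $i$, and let $\Lambda$ be its lattice.

Any larger member $\Lambda'$ of the chain has $2\log v(\Lambda')>i+1$. Its nearest integer exceeds $i$, so $\lambda(\Lambda')\le202\varepsilon_1$. The lifetimes of these larger members sum to $\tau^-(\Lambda)$. Therefore
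$$|z(k)|\le V^C\varepsilon\qquad(k\notin\Lambda).\tag{3}$$

*Step 2: recover one row.* Lemma 5 recovers $Y_i(z,\Lambda)$, and Lemma 4 then recovers $W_i(z,\Lambda)$ to within $V^C\varepsilon$. Some row has weight $1$. Take a row whose estimated weight is at least $3/4$ and divide by that estimate. For the corresponding basis $B$, this gives $B^TB$ and $\Theta_{H_i}(z\circ B)$ to within $V^C\varepsilon$. Lemma 3 gives $\hat z$ within $V^C\varepsilon$ of a translate of $z\circ B$.

After a rigid motion of $M$, we may assume that this translation is zero and that $B=(B^TB)^{1/2}$. Let $\hat B$ be the positive square root of the symmetrized estimate of $B^TB$. Since $\|B\|\le C$ and $\|B^{-1}\|\le CV$, the matrix $G=\hat BB^{-1}$ satisfies $\|G-I\|\le V^C\varepsilon$.

*Step 3: recover the atoms.* Put $F=G^{-T}$ and
$$g(x)=\operatorname{Re}\sum_h\hat z(h)\,e(\hat Bh\cdot x).$$
Compare this sum with the density of $FX$. Both have $O(V)$ frequencies, all in $GL^*$ and of length at most $3\Omega$. By Lemma 1(a), Step 2 and (3), corresponding coefficients differ by at most $V^C\varepsilon$. So the two functions are within $V^C\varepsilon$ in $C^1$.

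Lemma 1(c) gives a periodic set matched to $FX$ within $V^C\varepsilon$. Dilating it by a factor $1+V^C\varepsilon$ restores the minimum distance $1$ and gives $\hat M$. Each step takes $\tilde O(V)$ operations.

To obtain (1), take any $\varepsilon>\|\Phi(M)-\Phi(M')\|_\infty$, which we may again assume is small. Run the decoder on $y=\Phi(M')$. Its output depends only on $y,V,\varepsilon$, and is within $V^C\varepsilon$ of both crystals. ∎

**Proof of (2).** We prove a statement about arbitrary spectra. If $\det G>0$ and $\|G^{\pm1}\|\le3$, then
$$\|\Phi(z)-\Phi(z')\|_1\le C\xi,\qquad\text{where }\ \xi=\|G-I\|+\sup_k|z'(Gk)-z(k)|.\tag{4}$$

Fix $i$. Pair the term $\Lambda$ of $\Phi_i(z)$ with the term $G\Lambda$ of $\Phi_i(z')$. Their values of $\rho_i$ differ by at most $C\xi$. At most two pairs contain a nonzero term. In such a pair, both lattices are generated by vectors of length at most $3\Omega$ and have $v\le CH_i$.

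Pair each basis $B$ of $\Lambda$ with $GB$. At most $m$ of these pairs contain a basis of positive weight. The inputs $z\circ B$ and $z'\circ GB$ differ by at most $\xi$ in every entry. By Lemmas 2 and 3, paired rows differ by at most $H_i^C\xi$ in $\ell^1$. By Lemma 4, the same holds for the two vectors $Y_i$.

These vectors have at most $H_i^C$ nonzero entries, and $\psi(0,\rho)=0$. Lemma 5 therefore gives
$$\|\Phi_i(z)-\Phi_i(z')\|_1\le H_i^C\xi .$$
Choose $C_*$ to exceed this exponent by $1$. Summing over $i$ proves (4).

Suppose $D(M,M')<1$. By polar decomposition and invariance, we may take $F$ positive definite and $t=0$ in Definition 3.1. Lemma 1(a) and (4), with $G=F^{-T}$, give (2). If $D(M,M')=1$, use $\|\Phi(z)\|_1\le C$, which follows from (4) with $z'=0$. ∎

**Proof of the encoding bound.** Step 1 of Algorithm 1 gives a spectrum supported in $L^*$ and within $c\varepsilon$ of $z$. By (4), it suffices to evaluate $\Phi$ on this spectrum.

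Step 2 makes $O(V)$ updates on integers of size at most $V^C$. Step 3 treats $O(\log V)$ pairs $(i,\Lambda)$, each with $O(1)$ bases and $H_i\le V^C$. Lemmas 3–5 now give the bounds on size and cost.

We omit the coordinates of $\psi$ whose scale $r$ (Section 4.6) is below $\varepsilon V^{-C}$. This changes the output by at most $\varepsilon/2$, and all remaining coordinate names have $\tilde O(1)$ bits. ∎

## 4 Construction of the Blocks

### 4.1 Density Block

Since $\hat\kappa\ge0$ is radial, $\kappa(y)<1$ for $y\ne0$ and $\nabla^2\kappa(0)=-\gamma I$ with $\gamma>0$. Choose $r_0$ so that $\|\nabla^2\kappa+\gamma I\|\le\gamma/4$ on $|y|\le r_0$. Put
$$\kappa_0=\sup_{|y|\ge r_0}\kappa,\qquad\delta=\min\Big\{\frac\gamma4,\frac{1-\kappa_0}{10},\frac1{20}\Big\},\qquad\kappa^\#(r)=\sup_{|y|\ge r}\big(|\kappa|+\|\nabla^2\kappa\|\big).$$
By rapid decay, we can fix $\Omega\ge32r_0$ so that $s\kappa^\#(\Omega/16)\le\delta$ and
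$$s\sum_{x\in X,\ |x-y|\ge1/4}\kappa^\#(\Omega|x-y|/2)\le\delta\tag{5}$$
for every $y$ and every $X$ with minimum distance at least $1/2$.

**Proof of Lemma 1.** (a) For every $k\in\mathbb R^d$, the value $z(k)$ is $\Omega^{-d}\hat\kappa(k/\Omega)$ times the mean per unit volume of $\sum_xZ(x)e(-k\cdot x)$. Only $|k|\le3\Omega$ matters.

The mean for $FX$ at $F^{-T}k$ equals the mean for $X$ at $k$ divided by $|\det F|$. Moving each atom by at most $\varepsilon$ changes it by at most $C\varepsilon$. Finally, $\hat\kappa$ is Lipschitz.

(b) At an atom $x$, (5) gives $|\partial_u^2f(x)|\ge\gamma\Omega^2/2$ for every unit vector $u$. If all frequencies with $|z(k)|>\tau$ were orthogonal to $u$, the Fourier series would give $|\partial_u^2f|\le CV\tau$. This is impossible for $\tau=c/V$.

(c) Assume $\eta\le\delta$. Let $\hat L$ be the dual of $\hat B\mathbb Z^d$. Its nonzero vectors have length at least $c$. So an $\hat L$-periodic grid of any fixed mesh can be chosen with $O(V)$ points per cell. Choose the mesh so that each atom $x$ has a grid point $y$ with $Z(x)\kappa(\Omega(y-x))\ge Z(x)-\delta$.

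By (5), every grid point with $g>1/2$ lies within $1/16$ of an atom. These points form one cluster per atom. The clusters have diameter at most $1/8$ and are at least $3/8$ apart, so they can be found locally.

In each cluster choose, $\hat L$-periodically, a point $y_x$ maximizing $g$. Then
$$Z(x)\big(1-\kappa(\Omega(y_x-x))\big)\le5\delta<1-\kappa_0 .$$
Hence $|y_x-x|\le r_0/\Omega$. Also $|g(y_x)-Z(x)|\le3\delta$, so rounding $g(y_x)$ gives the atom type.

Let $f_Y$ be the density of the current typed points. Update them simultaneously by
$$y_x\leftarrow y_x+\frac{\nabla g(y_x)-\nabla f_Y(y_x)}{Z(x)\gamma\Omega^2}.$$
Put $u=\sup_x|y_x-x|$ and suppose $u\le r_0/\Omega$. In $\nabla f(y_x)-\nabla f_Y(y_x)$, the atom $x$ contributes $-Z(x)\gamma\Omega^2(y_x-x)$ with relative error at most $1/4$. By (5), the other atoms contribute at most $\delta\Omega^2u$ in total.

The new error is therefore at most $u/2+C\eta$, even if gradients are evaluated only to accuracy $\eta$. For small $\eta$ it stays below $r_0/\Omega$, and after $O(\log(1/\eta))$ updates it is at most $C\eta$. Each update preserves periodicity and uses $O(1)$ nonuniform FFTs of size $O(V)$. ∎

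### 4.2 Basis Block

**Proof of Lemma 2.** A Korkine–Zolotarev reduced basis has $|\mu_{ij}|\le1/2$ and $|b_{i+1}^*|\ge(\sqrt3/2)|b_i^*|$. After a sign change if necessary, it has weight $1$.

If $\omega(B)>0$, then $|\mu_{ij}|<1$ and $|b_i^*|<2|b_{i+1}^*|$. Every nonzero lattice vector has length at least $\min_i|b_i^*|$. So $b_1$ is at most $2^{d-1}$ times as long as a shortest vector, which leaves $O(1)$ choices by packing.

The projections of $b_2,\dots,b_d$ orthogonally to $b_1$ satisfy the same inequalities. Each has at most two lifts with $|\mu_{i1}|<1$. Induction on $d$ bounds the number of bases and lists them.

Some generator of $\Lambda$ has a nonzero $b_d$-coordinate, so $|b_d^*|\le3\Omega$. Thus $\|B\|\le C$, and Cramer's rule gives $\|B^{-1}\|\le Cv$. For $\|G-I\|\le1/2$, the Gram–Schmidt quantities defining $\omega(GB)$ have derivatives bounded by $(2+v)^C$. For other $G$, use $0\le\omega\le1$. ∎

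### 4.3 Integration over Thresholds

The origin and pooling blocks share one device. Suppose each finite subset $S$ of a countable set is assigned a finite multiset $E(S)$ of *records*, viewed as a vector of multiplicities. Assume that $E(\emptyset)=0$ and that inserting one element changes $E(S)$ by at most $b$ in $\ell^1$. For a function $a\ge0$ with at most $n$ nonzero values, define the Lovász extension
$$\bar E(a)=\int_0^\infty E(\{a>\tau\})\,d\tau .$$

**Lemma 6.**

(a) $\|\bar E(a)-\bar E(a')\|_1\le b\|a-a'\|_1$.

(b) $\bar E(a)$ has at most $bn$ nonzero entries and is computed by sorting and $n$ insertions.

(c) Given an $\varepsilon$-copy of $a$ and $\tau\ge8n\varepsilon$, sorting finds an exact level set $S$ of $a$ such that
$$\{a>2\tau\}\subseteq S\subseteq\{a>\tau\},\qquad\bar E(a)\ge\frac{\tau}{4n}E(S)\ \text{ entrywise}.$$

**Proof.** For (a), the size of the symmetric difference of the two level sets integrates to $\|a-a'\|_1$. For (b), insert the elements in decreasing order and note when each multiplicity changes.

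For (c), some open subinterval of $[\tau,2\tau]$ of length $\tau/(2n)$ contains no observed value. Shorten it by $\varepsilon$ at both ends. The result has length at least $\tau/(4n)$. On it, the true and observed level sets are equal and constant. ∎

### 4.4 Origin Block

**Proof of Lemma 3.** Put $\Delta=(dH)^d$, which bounds all minors of vectors in $Q_H$. We may assume $n\le|Q_H|$.

*References.* For $U\subseteq Q_H$, choose $b_1,\dots,b_r\in U$ forming a basis of its span of maximal volume. By Cramer's rule, every element of $U$ has coordinates in $[-1,1]$ in this basis.

Next add elements $g_1,\dots,g_u\in U$, each outside the group generated so far, until the group $\langle U\rangle$ is reached. Break all ties lexicographically. The chosen elements form the *reference set* $\operatorname{ref}U$.

Let $q_j\ge2$ be the index gained by adding $g_j$. Then $q=\prod q_j\le\Delta$, so $|\operatorname{ref}U|\le d+\log\Delta$. We record the following integer relations, in which $0\le n_l<q_l$:
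$$h=\sum_ln_lg_l+\sum_lm_lb_l\qquad(h\in U\setminus\operatorname{ref}U),\tag{R1}$$
$$qh=\sum_lm_lb_l\qquad(h\in U\setminus\operatorname{ref}U),\tag{R2}$$
$$q_jg_j=\sum_{l<j}n_lg_l+\sum_lm_lb_l\qquad(1\le j\le u).\tag{R3}$$
In each relation the coefficients exist and are unique, by successive reduction along the chain of groups. Since $1+\sum(q_l-1)\le q$, the coordinate bound gives $|m_l|\le q$. Each relation is thus a vector $\nu\in\mathbb Z^{Q_H}$, supported in $U$, with $\sum_h\nu_hh=0$ and $\|\nu\|_1\le(d+1)\Delta$.

*Encoding.* Fix a balanced binary tree whose leaves are the points of $Q_H$ in lexicographic order. Its depth is $O(\log H)$. Given $S\subseteq Q_H$, assign $U=S\cap\{h\}$ to the leaf $h$. Assign to each internal node the union $U$ of the reference sets of its two children. Let $E(S)$ be the multiset of relations at all nodes.

An insertion affects one path, and each node has $O(\log H)$ relations. So Lemma 6 applies with $b=O(\log^2H)$. Each insertion costs $O(\log^CH)$, and empty subtrees are never visited.

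Write $z(h)=a(h)e(\theta_h)$ with $a\ge0$, and define
$$\Theta_H(z)=\Big(a,\ \big(\bar E(a)_\nu\,e(\nu\cdot\theta)\big)_\nu\Big).$$
This is translation invariant because $\sum\nu_hh=0$. Its size and cost follow from Lemma 6(b).

A relation occurs in $E(S)$ only if its support lies in $S$. Hence $\bar E(a)_\nu\le H^Ca(h)$ whenever $\nu_h\ne0$. Also
$$a(h)\,|e(\theta_h)-e(\theta'_h)|\le2|z(h)-z'(h)|.$$
It follows that $\bar E(a)_\nu|e(\nu\cdot\theta)-e(\nu\cdot\theta')|\le H^C\|z-z'\|_\infty$. Summing over the at most $H^C$ nonzero entries and using Lemma 6(a) gives the Lipschitz bound.

*Decoding one level.* Phases and their errors are measured in $\mathbb R/\mathbb Z$. Let $\tau\ge H^{C_1}\varepsilon$, where $C_1$ is a large constant, and take $S$ from Lemma 6(c). For each relation $\nu$ in $E(S)$, we can read $\nu\cdot\theta$ with error at most $\delta=Cn\varepsilon/\tau$. We will construct phases $\varphi_h$ such that, for some $t$,
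$$|\varphi_h-\theta_h-h\cdot t|\le H^{C_0}\varepsilon/\tau\qquad(h\in S),\tag{6}$$
with $C_0$ independent of $C_1$.

At the root, put $\varphi_{b_l}=0$. For $j=1,\dots,u$, let $\varphi_{g_j}$ be any solution that gives (R3) its observed value. We claim that there is a homomorphism $\chi$ from the group generated by these references to $\mathbb R/\mathbb Z$ such that
$$\varphi-\theta-\chi=\zeta,\qquad\zeta_{b_l}=0,\qquad q_j|\zeta_{g_j}|\le2^{j-1}\delta .$$

Start with $\chi(b_l)=-\theta_{b_l}$. If $\chi$ is defined up to $g_{j-1}$, then (R3) gives
$$q_j(\varphi_{g_j}-\theta_{g_j})=\chi(q_jg_j)+\xi\pmod1$$
for a real number $\xi$ with
$$|\xi|\le\delta+\sum_{l<j}q_l|\zeta_{g_l}|\le2^{j-1}\delta .$$
Set $\zeta_{g_j}=\xi/q_j$ and $\chi(g_j)=\varphi_{g_j}-\theta_{g_j}-\zeta_{g_j}$. This is a consistent extension, which proves the claim. Since $\mathbb R/\mathbb Z$ is divisible, $\chi$ extends to $\mathbb Z^d$, so $\chi(h)=h\cdot t$ for some $t$. The error on the root references is at most $\Delta\delta$.

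Now descend the tree, keeping this $t$. Suppose the references of a node are known with error at most $\eta$, where $\eta\ge\delta$. Let $h$ be another element of its set $U$.

- Relation (R1) estimates $\theta_h+h\cdot t$ with error at most $(d+2)\Delta\eta$.
- Relation (R2) gives $q$ candidates spaced $1/q$ apart. One of them has error at most $(d+1)\eta$.

If $(2d+3)\Delta^2\eta<1/2$, that candidate is the one nearest the estimate from (R1), and we select it. The references of both children are now known with error at most $(d+1)\eta$.

The error thus grows by only a constant factor per level. At the leaves it is at most $(d+1)^{O(\log H)}\Delta\delta\le H^{C_0}\varepsilon/\tau$. For large $C_1$, the condition on $\eta$ holds throughout. This proves (6).

*Combining levels.* Strong peaks need more accurate phases than weak ones. Apply the construction at $\tau_j=2^jH^{C_1}\varepsilon$, for $j=0,1,\dots$, until the level set is empty. This gives $O(\log(1/\varepsilon))$ nested sets $S_0\supseteq S_1\supseteq\cdots$ with phases $\varphi^j$. Each level has its own translation.

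Working from the smallest set to the largest, choose a linearly independent set $\beta\subseteq S_0$ such that $\beta\cap S_j$ spans the same space as $S_j$ for every $j$. By Cramer's rule, we can adjust the translation of level $0$ to a vector $t'$ with
$$\varphi^0_b=\theta_b+b\cdot t'\qquad(b\in\beta),$$
while the error of $\varphi^0$ on $S_0$ stays below $H^{C_2-C_1}$. Here and below, $C_2$ is a large constant independent of $C_1$.

For $h\in S_0$, let $j$ be the last level containing $h$. Then $a(h)\le4\tau_j$. Cramer's rule gives an integer relation
$$ph=\sum_{b\in\beta\cap S_j}m_bb,\qquad1\le p\le\Delta,\quad|m_b|\le\Delta .$$
Evaluating it on $\varphi^j$ cancels the translation of level $j$. This gives $p\theta_h-\sum m_b\theta_b$ with error at most $H^{C_2}\varepsilon/\tau_j$. Adding $\sum m_b\varphi^0_b$ gives $p(\theta_h+h\cdot t')$ with the same error.

Among the $p$ resulting candidates for the phase, take the one nearest $\varphi^0_h$. Choose $C_1$ so that $H^{C_2-C_1}<1/(4\Delta)$. The selected candidate then has error at most $H^{C_2}\varepsilon/\tau_j$.

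Combine this phase with the observed amplitude to define $\hat z(h)$. Since $a(h)\le4\tau_j$, it differs from $(t'\cdot z)(h)$ by at most $H^C\varepsilon$. Outside $S_0$ put $\hat z=0$, with error at most $2\tau_0$. Each level costs $O(n\log^CH)$ operations. ∎

### 4.5 Pooling Block

**Proof of Lemma 4.** Fix a total order on column names. A *cut* is a pair $(j,T)$, where $j$ is a column and $T$ is a nonempty proper set of rows. Its *gap* is
$$a(j,T)=\Big(\min_{p\in T}W_{pj}-\max_{p\notin T}W_{pj}\Big)_+ .$$
Call $(j,|T|)$ the *label* of the cut. At most one cut with a given label has positive gap, and that gap can be read from the sorted column.

For a finite set $S$ of cuts, let $E(S)$ contain the following records.

- For each $T$, a *link* $(j,j',|T|)$ for every two consecutive columns in $\{j:(j,T)\in S\}$.
- If $S\ne\emptyset$, one *head*. This is the orbit under row permutations of $\{(j_T,T)\}$, where $T$ ranges over the sets occurring in $S$ and $j_T$ is the first column in which $T$ occurs.

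An insertion changes at most five records. Let $\operatorname{Sym}W$ consist of the sorted columns and $\bar E(a)$. It is invariant under row permutations. Lemma 6 gives its Lipschitz bound, size and cost.

To decode, estimate the gaps from the sorted columns. Lemma 6(c), with $\tau=Cn\varepsilon$, gives the labels of a level set $S$ whose records all have value greater than $\varepsilon$. Keep the observed records whose labels all belong to $S$. These include all of $E(S)$. Every kept record describes cuts of positive gap, because an $\varepsilon$-copy has no spurious entries.

The kept links therefore join only labels with the same $T$, and they connect all labels with that $T$. Choose a kept head of largest size. Its labels lie in different components. It meets every component, since the head of $S$ does. A representative of its orbit thus identifies all cuts in $S$, up to one common row permutation.

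In each column, these cuts divide the rows into ordered groups. Values within a group differ by at most $2m\tau$. Assign the observed sorted values to the rows in any order consistent with the groups. The error is at most $2m\tau+\varepsilon$. If $S$ is empty, there is one group and the same bound holds. ∎

### 4.6 Gate Block

Simply multiplying $x$ by $\rho$ would give decoding error $\varepsilon/\rho$. We instead locate $x$ on a grid whose spacing shrinks with $\rho$.

**Proof of Lemma 5.** For $p=(x,\rho)$, put $\mu(p)=\min(|x|,\rho)$. Take every scale $r\in2^{\mathbb Z}$ and every $g\in r\mathbb Z^2$ with $2r\le\mu(g)\le8r$. For each such pair, give $\psi$ the two coordinates
$$T_{r,g}(p)=(r-\|p-g\|_\infty)_+,\qquad T_{r,g}(p)\,\frac{x-g_1}{r}.$$
They are $2$-Lipschitz, bounded by $r$, and zero unless $r<\mu(p)<9r$. Only $O(1)$ coordinates are nonzero at any point, so $\psi$ is Lipschitz into $\ell^1$.

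If $\mu(p)>0$, choose $r$ with $3r\le\mu(p)<6r$ and let $g$ be the nearest grid point. This shows that $\max T_{r,g}(p)\ge\mu(p)/12$.

To decode, take the largest observed $T_{r,g}$. If it is at most $4\varepsilon$, then $\mu(p)\le60\varepsilon$. Hence $|x|\le60\varepsilon$, and we return $0$.

Otherwise its true value is at least $3\varepsilon$ and within $2\varepsilon$ of the true maximum. It is therefore at least $\mu(p)/20>r/20$. The ratio of the two observed coordinates gives $(x-g_1)/r$ to within $C\varepsilon/r$. ∎

## 5 Consequences and Lower Bounds

### 5.1 Prediction and Generation

**Property prediction.** Let $P$ be a real property with $|P(M)-P(M')|\le D(M,M')$ on $\mathcal M_V$. By (1), the function
$$\tilde P(y)=\inf_{M\in\mathcal M_V}\big(P(M)+V^C\|y-\Phi(M)\|_\infty\big)$$
is $V^C$-Lipschitz and satisfies $P=\tilde P\circ\Phi$. Conversely, by (2), every Lipschitz function of $\Phi$ is a cell-independent Lipschitz property.

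**Testing a generated vector.** Given $y,V,\varepsilon$, run the decoder for its allotted time. Check that its output is a crystal with cell volume $O(V)$, and encode it again. In near-linear time, this either produces $\hat M$ with $\|\Phi(\hat M)-y\|_\infty\le V^C\varepsilon$, or certifies that $y$ is not within $\varepsilon$ of any point of $\Phi(\mathcal M_V)$.

**Vectors of fixed length.** For given $V$ and $\varepsilon$, the coordinates retained by the encoder range over a set of size $n=2^{\tilde O(1)}$. There is a linear map into dimension $O(k\log n)$ that preserves the $\ell^1$ norm of all $k$-sparse vectors within a factor $2$ [21]. Composing with it gives an invariant Lipschitz representation of $\mathcal M_V$ in dimension $\tilde O(V)$. It satisfies (1) up to an additive error $V^C\varepsilon$.

### 5.2 Lower Bounds

**Theorem 2.** For every $N\ge3$, there is a family of crystals with $N$ atoms per cell and cell volume $O(N)$ on which the following hold.

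(a) Every continuous complete representation in $\ell^1$ has at least $N-1$ nonzero entries at some crystal.

(b) If a map $\Psi$ into $\ell^1$ or $\ell^2$ satisfies $D(M,M')/K\le\|\Psi(M)-\Psi(M')\|\le D(M,M')$, then $K\ge c\sqrt N$.

**Proof.** Take an $N$-fold supercell of $3\mathbb Z^d$ and perturb its lattice and atoms generically. The only symmetries of the resulting crystal $M_0$ are its lattice translations. For $u\in(-\delta,\delta)^{N-1}$, obtain $M_u$ by moving atom $j<N$ of each cell by $u_j$ along the first axis. We claim that, for small $\delta$,
$$\tfrac12\|u-u'\|_\infty\le D(M_u,M_{u'})\le\|u-u'\|_\infty .$$

The upper bound is immediate. For the lower bound, consider matchings $(F,t,\sigma)$ of cost at most $2\delta$ as $\delta\to0$. Modulo lattice translations, every limit of $(F,t)$ is a symmetry of $M_0$. We may thus assume $F\to I$ and $t\to0$.

Then $\sigma$ agrees with the natural bijection at one atom. It preserves vectors between nearby atoms up to $o(1)$, so this agreement spreads to all atoms. Bounded displacement now forces $F=I$. Comparing atom $j$ with the fixed atom $N$ proves the claim.

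(a) Suppose there are always at most $n$ nonzero entries. The cube is covered by countably many closed sets, on each of which the support lies in a fixed set of $n$ coordinates. By Baire's theorem, one of them has nonempty interior. Invariance of domain gives $n\ge N-1$.

(b) Lipschitz maps from open subsets of $\mathbb R^{N-1}$ into $\ell^1$ or $\ell^2$ are differentiable almost everywhere [22]. A derivative $A$ of $u\mapsto\Psi(M_u)$ satisfies $\|u\|_\infty/(2K)\le\|Au\|\le\|u\|_\infty$. Both spaces have cotype $2$. Averaging over random signs on the columns $A_j$ gives
$$1\ge\mathbb E\Big\|\sum_j\pm A_j\Big\|\ge c\Big(\sum_j\|A_j\|^2\Big)^{1/2}\ge\frac{c\sqrt{N-1}}{2K}.\qquad∎$$

## 6 Conclusion

A one-to-one crystal representation can be computed at nearly the cost of a neighbor list, while being independent of the cell and stable in both directions. The same representation can be decoded from noisy data in near-linear time. The results cover symmetric crystals and perturbations that change the primitive cell.

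The guarantees are asymptotic, and we report no experiments. The constants and the exponent in (1) are large, and we have not optimized them. The running time is near-linear in the cell volume, so it is near-linear in the number of atoms only when the volume per atom is controlled. It remains open whether distortion close to the lower bound $\sqrt N$ can be reached in near-linear time.

## References

1. J. Huang, Q. Xing, J. Ji, B. Yang. PerCNet: Periodic complete representation for crystal graphs. arXiv:2312.14936.
2. T. Xie, J. Grossman. Crystal graph convolutional neural networks for an accurate and interpretable prediction of material properties. *Phys. Rev. Lett.* 120, 2018.
3. K. Yan, C. Fu, X. Qian, X. Qian, S. Ji. Complete and efficient graph transformers for crystal material property prediction. ICLR 2024.
4. S. Pozdnyakov, M. Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. arXiv:2201.07136.
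5. H. Edelsbrunner, T. Heiss, V. Kurlin, P. Smith, M. Wintraecken. The density fingerprint of a periodic point set. arXiv:2104.11046.
6. D. Widdowson, V. Kurlin. Resolving the data ambiguity for periodic crystals. NeurIPS 2022.
7. O. Anosova, D. Widdowson, V. Kurlin. Recognition of near-duplicate periodic patterns by continuous metrics with approximation guarantees. arXiv:2205.15298.
8. R. Oishi-Tomiyasu. Piecewise-linear embeddings of the space of 3D lattices into $\mathbb R^{13}$ for high-throughput handling of lattice parameters. arXiv:2506.08934.
9. A. Garber, Ž. Virk, N. Zava. On the metric spaces of lattices and periodic point sets. arXiv:2310.07594.
10. H. Hauptman, J. Karle. *Solution of the Phase Problem I*. ACA Monograph 3, 1953.
11. J. Cahill, A. Contreras, A. Contreras-Hip. Complete set of translation invariant measurements with Lipschitz bounds. *Appl. Comput. Harmon. Anal.* 49, 2020.
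12. J. Cahill, J. Iverson, D. Mixon, D. Packer. Group-invariant max filtering. arXiv:2205.14039.
13. E. Candès, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* 67, 2014.
14. J. Duersch, E. Veillon, A. Klipfel, A. Sayede, Z. Bouraoui. Fourier transformers for latent crystallographic diffusion and generative modeling. arXiv:2602.12045.
15. N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML 2024.
16. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
17. J. Bentley, J. Saxe. Decomposable searching problems I. *J. Algorithms* 1, 1980.
18. S. Eriksson-Bique. Quantitative bi-Lipschitz embeddings of bounded-curvature manifolds and orbifolds. *Geom. Topol.* 22, 2018.
19. A. Dutt, V. Rokhlin. Fast Fourier transforms for nonequispaced data. *SIAM J. Sci. Comput.* 14, 1993. For several dimensions, see L. Greengard, J.-Y. Lee, *SIAM Review* 46, 2004.
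20. J. Thomas, A. Natarajan, A. Van der Ven. Comparing crystal structures with symmetry and geometry. *npj Comput. Mater.* 7, 2021.
21. R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton 2008.
22. Y. Benyamini, J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*, Vol. 1. AMS, 2000, Chapters 5–6.
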